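# On the collapse of overcomplete patch models of large spark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patch-based sparse modeling postulates that each overlapping patch of a signal is a combination of a few atoms from an overcomplete dictionary. The signals obeying this postulate have been understood mainly through examples. We determine their structure when the sparsity is exact, the spark is large, and every atom can be continued by one step to a sparse patch. Either one linear filter annihilates the whole model, or the sparse codes are tied to the signal by a fixed linear shift-invariant law, so that each signal is generated by a single filter.

For images the second alternative is much stronger. The code of a patch is a fixed linear transform of that patch, plus a term from a finite-dimensional space which vanishes as soon as the image has one zero patch. On such images the dictionary can be replaced by a basis. For $n\times n$ patches and bounded sparsity, a spark of order $n$ suffices, and this order is optimal. Under stronger spark conditions we remove the continuation assumption and obtain the same linear laws for finitely supported variations of a signal, provided the model admits one variation of moderate size.

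## 1 Introduction

### 1.1 The need for a structure theory of patch-sparse signals

Sparse representations are usually applied to an image through its overlapping patches, all of which are expected to comply with the same local prior [5, 18]. The strength of this approach is commonly attributed to two features. The dictionary is redundant, so it can hold many kinds of local structure, and the map from a patch to its sparse code is nonlinear, so it can choose among them.

Batenkov, Romano and Elad [1] studied the set of signals *all* of whose patches are sparse in a given dictionary. They described it as a union of subspaces, showed that overlaps impose combinatorial constraints on the dictionary, and constructed examples, including piecewise constant signals, signature-type signals and realizations of dependency graphs. They asked how the admissible models can be parametrized, and how exactly they relate to convolutional sparse coding (CSC).

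Later theory has mostly started from a global model instead. Recovery guarantees for CSC were established in [11], and its connection with patch averaging was examined in [15]. Patch-based *analysis* operators are known to act as filter banks [3, 12]. The analysis and synthesis models agree for a basis, but in general differ for an overcomplete dictionary [6, 10]. A separate distinction, between two ways of relating an image to its patches, is discussed in [7]. To our knowledge, no general structure theorem is available for the overcomplete synthesis model on overlapping patches.

### 1.2 Content and organization of the paper

In this paper we show that, when the spark is large, exact agreement on the overlaps removes both features mentioned above. Let the patches be cubes of side $n$ in dimension $d$, let $s$ be the sparsity, and let $\sigma\le n^d+1$ be the spark. There are three main results.

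1. **One filter** (Theorem 1). Suppose that every atom occurs as a patch in the model (a weaker condition suffices), and that $\sigma>s(s+1)(n^{d-1}+1)$. Then either all signals satisfy one linear recurrence, or every signal is the response of a single recursive filter to one of its own feature maps. For $d=1$ the spark condition is just $\sigma>2s(s+1)$.

2. **One basis** (Theorem 2). Under the same assumptions, if $d\ge2$ and there is no such recurrence, then sparse coding is a fixed linear map of the patch, up to a finite-dimensional term. For full-spark dictionaries of $n\times n$ patches, the conclusion holds for all $s\le n/2$ if the model contains a nonzero finitely supported image.

3. **Arbitrary dictionaries** (Theorem 3). Assume only that two distinct signals of the model differ within a cube of $\ell^d$ patch positions. If $\sigma\ge8s(2\ell)^{d/2}$, then all finitely supported variations obey the one-filter law. If $d\ge2$ and $\sigma\ge18s\ell^d/\ln\ell$, they obey the one-basis law.

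Section 2 sets up the model and derives a linear recursion for the codes. Section 3 contains the first two results and their consequences for pursuit and denoising. Section 4 treats arbitrary dictionaries; its two key lemmas are proved in the appendices. Section 5 gives sharpness examples and the connection with CSC, and Section 6 discusses limitations and open problems.

## 2 The globalized model

### 2.1 Preliminaries

Fix $d\ge1$, $n\ge2$ and $s\ge1$, and put $\Pi=\{0,\dots,n-1\}^d$. A *signal* is a function $x:\mathbb Z^d\to\mathbb R$. Its patch at $t\in\mathbb Z^d$ is
$$R_tx=(x(t-p))_{p\in\Pi}\in\mathbb R^\Pi .$$
A dictionary is a matrix $D\in\mathbb R^{\Pi\times m}$, whose columns are the atoms.

**Definition 1 (Spark [4]).** The spark $\sigma$ of $D$ is the least size of a linearly dependent set of atoms, or $m+1$ if there is none. Thus $\sigma\le n^d+1$, and in the case of equality $D$ has *full spark*.

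A restricted isometry constant $\delta_k<1$, for example, implies $\sigma>k$.

**Definition 2.** The *patch-sparse model* is
$$\mathcal M=\mathcal M(D,s)=\{x:\ \text{for every } t,\ R_tx=D\alpha\ \text{ for some }\alpha\text{ with } \|\alpha\|_0\le s\}.$$
We write $\mathcal M_N$ for its members which are $N$-periodic along every axis.

For $d=1$, the set $\mathcal M_N$ is the model of [1]. Our spark assumptions will always imply $\sigma>2s$. Every $x\in\mathcal M$ then has a unique *code* $\Gamma:\mathbb Z^d\to\mathbb R^m$ with $D\Gamma(t)=R_tx$ and $\|\Gamma(t)\|_0\le s$. The scalar array $\Gamma_j$ is the *feature map* of atom $j$.

We identify an array $u$ with the formal series $\sum_tu(t)z^t$ in $z=(z_1,\dots,z_d)$. Multiplication by a Laurent polynomial is then convolution with a finite filter. With the column vector $\mathbf z=(z^p)_{p\in\Pi}$, the defining property of the code reads
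$$D\Gamma=\mathbf z\,x. \tag{1}$$
For a matrix $\Omega\in\mathbb R^{m\times\Pi}$, the value of $\Omega\mathbf z\,x$ at $t$ is $\Omega R_tx$.

### 2.2 Extendable dictionaries

For an axis $a\in\{1,\dots,d\}$ with unit vector $e_a$, let $E_a\subset\mathbb R^\Pi$ be the space of patches supported on the face $\{p_a=0\}$. Its dimension is $n^{d-1}$. Define the shift $Z_a$ by $(Z_ay)_p=y_{p-e_a}$ if $p_a\ge1$, and $(Z_ay)_p=0$ otherwise. Agreement of neighboring patches on their overlap means that
$$R_tx-Z_aR_{t-e_a}x\in E_a. \tag{2}$$

**Definition 3.** Let $r\ge1$. The dictionary is *$r$-extendable* if, for each axis $a$, there is an $m\times m$ matrix $T_a$ with at most $r$ nonzeros per column such that all columns of $DT_a-Z_aD$ lie in $E_a$.

In words, every atom has an $r$-sparse neighbor along each axis. This is a finite condition on $D$, and it holds with $r=s$ whenever every atom is a patch of some signal in $\mathcal M$.

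**Remark 1.** Extendability also follows from the usual generative assumption. Take a random signal in $\mathcal M$ for which $\Gamma(0)$ has support $S$ with positive probability and, conditionally on this event, has a density on $\mathbb R^S$. The vectors $\alpha\in\mathbb R^S$ for which $D\alpha$ has an $s$-sparse neighbor along axis $a$ form a finite union of subspaces. This union has positive measure, so it is all of $\mathbb R^S$. Hence $D$ is $s$-extendable if every atom belongs to such a support.

### 2.3 A linear recursion for the codes

The following hypotheses are in force in Lemma 1 and throughout Section 3.

**Assumption (E).** The dictionary is $r$-extendable, and at least one of the following holds:

- (a) $\sigma>s(r+1)(n^{d-1}+1)$;
- (b) $\sigma>s(r+1+n^{d-1})$, and $\mathcal M$ contains a nonzero finitely supported signal.

**Lemma 1.** *Under Assumption (E), for each axis $a$ there are matrices $A_a\in\mathbb R^{m\times m}$ and $B_a\in\mathbb R^{m\times\Pi}$ such that*
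$$\Gamma(t)=A_a\Gamma(t-e_a)+B_aR_tx\qquad\text{for all }x\in\mathcal M,\ t\in\mathbb Z^d. \tag{3}$$
*The columns of $B_a$ indexed by $p$ with $p_a\neq0$ vanish.*

*Proof.* Let $\mathcal G$ be the set of vectors $\gamma$ with $\|\gamma\|_0\le s(r+1)$ and $D\gamma\in E_a$. Choose $\gamma_1,\dots,\gamma_k\in\mathcal G$ whose images form a basis of $\operatorname{span}D\mathcal G$, so that $k\le n^{d-1}$.

In case (b) the $\gamma_i$ can be taken $s$-sparse. Indeed, order $\mathbb Z^d$ lexicographically with coordinate $a$ first, and translate a nonzero finitely supported $f\in\mathcal M$ so that its least support point is $0$. For $t\in\Pi$ with $t_a=0$, the entry $f(t-p)$ of $R_tf$ vanishes when $p\succ t$ and is nonzero when $p=t$. These patches form a triangular basis of $E_a$, and we take their codes.

Let $C:E_a\to\mathbb R^m$ be a linear map with $CD\gamma_i=\gamma_i$. For $\gamma\in\mathcal G$, the vector $\gamma-CD\gamma$ lies in $\ker D$ and is a combination of $\gamma,\gamma_1,\dots,\gamma_k$. In either case it has fewer than $\sigma$ nonzeros. Therefore $\gamma=CD\gamma$ on $\mathcal G$.

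By (2) and Definition 3, the vector $\Gamma(t)-T_a\Gamma(t-e_a)$ belongs to $\mathcal G$. Writing $\pi$ for the coordinate projection onto $E_a$, we obtain
$$\Gamma(t)-T_a\Gamma(t-e_a)=C\pi\big(R_tx-DT_a\Gamma(t-e_a)\big).$$
This is (3) with $B_a=C\pi$ and $A_a=(I-B_aD)T_a$. ∎

The sparse code is thus the state of a linear system, along every axis at once.

## 3 Structure of the model

### 3.1 Reduction to one filter

Equation (3) says that $(I-z_aA_a)\Gamma=B_a\mathbf z\,x$. Define
$$q_a=\det(I-z_aA_a),\qquad P^{(a)}=\operatorname{adj}(I-z_aA_a)\,B_a\mathbf z .$$
Multiplying by the adjugate gives
$$q_a\Gamma=P^{(a)}x\qquad\text{for all }x\in\mathcal M. \tag{4}$$
Here $q_a$ depends only on $z_a$, has degree at most $m$, and has constant term $1$. The vector $P^{(a)}$ has degree less than $m$ in $z_a$ and less than $n$ in each other variable.

**Definition 4.** The model is *degenerate* if some nonzero polynomial $w$, of degree less than $m+n$ in each variable, satisfies $wx=0$ for every $x\in\mathcal M$.

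By the Schwartz–Zippel bound, such a polynomial vanishes at no more than $d(m+n)N^{d-1}$ of the $N^d$ discrete Fourier frequencies. Hence
$$\dim\{x:\ x\text{ is $N$-periodic},\ wx=0\}\le d(m+n)N^{d-1}. \tag{5}$$
A degenerate model therefore lies in one linear space whose dimension per sample tends to zero. It admits no local change either: two distinct members cannot differ at only finitely many samples, because Laurent polynomials have no zero divisors. In particular, the model is never degenerate in case (b).

**Theorem 1.** *Under Assumption (E), either $\mathcal M$ is degenerate, or there are a polynomial $q\ne0$ and a vector of polynomials $P$, of degree less than $m+n$ in each variable, such that*
$$DP=q\,\mathbf z\qquad\text{and}\qquad q\,\Gamma=P\,x\quad\text{for all }x\in\mathcal M. \tag{6}$$

*Proof.* Take $q=q_1$ and $P=P^{(1)}$. Applying $D$ to (4) and using (1), we get $(DP-q\mathbf z)x=0$ for all $x\in\mathcal M$. Unless the model is degenerate, every entry of $DP-q\mathbf z$ vanishes. ∎

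**Corollary 1.** *If (6) holds, there is a set $J$ of $n^d$ atoms such that $P_j\ne0$ and*
$$P_j\,x=q\,\Gamma_j\qquad\text{for all }j\in J,\ x\in\mathcal M. \tag{7}$$
*For every probability distribution on $\mathcal M_N$, and in particular for every single signal, there is $j\in J$ for which the expected fraction of nonzero samples of $\Gamma_j$ is at most $s/n^d$.*

*Proof.* The $n^d$ entries of $q\mathbf z$ are linearly independent and lie in the span of the $P_j$. So at least $n^d$ of the $P_j$ are nonzero. The fractions in question sum to at most $s$. ∎

Equation (7) describes $x$ as the response of the single recursive filter $q/P_j$ to the spike train $\Gamma_j$, up to a solution of the homogeneous equation $P_jx=0$. This holds however many atoms the dictionary has.

### 3.2 Images: reduction to a basis

When $d\ge2$ the recursions along different axes must be compatible. This forces the denominator $q$ to cancel.

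**Theorem 2.** *Let $d\ge2$, let Assumption (E) hold, and suppose that $\mathcal M$ is not degenerate. Then there are a matrix $\Omega\in\mathbb R^{m\times\Pi}$ with $D\Omega=I$ and a shift-invariant linear space $\mathcal K$ of $\ker D$-valued arrays such that the code of every $x\in\mathcal M$ has the form*
$$\Gamma(t)=\Omega R_tx+K(t),\qquad K\in\mathcal K. \tag{8}$$
*Moreover, $\dim\mathcal K\le m-n^d$, and a member of $\mathcal K$ which vanishes at one point vanishes everywhere.*

*Proof.* By (4), the entries of $q_bP^{(a)}-q_aP^{(b)}$ annihilate $\mathcal M$. They have degree less than $m+n$ in each variable, so they are zero. Thus $\Phi=P^{(a)}/q_a$ does not depend on $a$.

The polynomials $q_1$ and $q_2$ involve different variables and are therefore coprime. Since $q_2P^{(1)}=q_1P^{(2)}$, the entries of $\Phi$ are polynomials. Given an axis $b$, choose $a\neq b$. Then $q_a$ is free of $z_b$ and $P^{(a)}$ has degree less than $n$ in $z_b$, so $\Phi$ does too. It follows that $\Phi=\Omega\mathbf z$ for a constant matrix $\Omega$. The proof of Theorem 1 gives $D\Phi=\mathbf z$, that is, $D\Omega=I$.

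Since $(I-z_aA_a)\Phi=B_a\mathbf z$, the array $K=\Gamma-\Phi x$ satisfies
$$DK(t)=0,\qquad K(t)=A_aK(t-e_a)\qquad\text{for all }t,a.$$
Let $\mathcal K$ be the space of all solutions of these equations. Every value of a solution lies in the range of $A_a^m$, on which $A_a$ is injective. Hence $K(t)=0$ if and only if $K(t-e_a)=0$, and one zero propagates to all of $\mathbb Z^d$. Evaluation at the origin therefore embeds $\mathcal K$ in $\ker D$, which has dimension $m-n^d$. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, let $\mathcal M^0$ be the set of signals in $\mathcal M$ having at least one zero patch.*

1. *A signal with a zero patch belongs to $\mathcal M$ if and only if $\|\Omega R_tx\|_0\le s$ for all $t$.*
2. *There is a basis $\Psi$ of $\mathbb R^\Pi$ with $\mathcal M^0\subset\mathcal M(\Psi,s)$.*
3. *At most $n^d$ atoms occur as patches of signals in $\mathcal M^0$.*

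*Proof.* A zero patch has zero code, so $K$ vanishes at that point and hence everywhere. This proves one direction of item 1, and $D\Omega=I$ proves the other. For item 2, let $\Psi^{-1}$ consist of $n^d$ linearly independent rows of $\Omega$. For item 3, if atom $j$ occurs as a patch, its code is the $j$-th unit vector, which must lie in the $n^d$-dimensional range of $\Omega$. ∎

For instance, suppose that $d=2$ and every atom is a patch of some finitely supported image in $\mathcal M$. Then
$$\text{either } D \text{ is a basis, or }\ \sigma\le s(n+s+1).$$
With full spark, the second possibility is excluded for all $s\le n/2$.

### 3.3 Pursuit and denoising

It was suggested in [1] that decoding one patch correctly should bring the remaining supports into alignment. Lemma 1 makes this precise in the noiseless case. Given $x\in\mathcal M_N$ and the code of one patch, recursion (3) produces all other codes by matrix-vector products.

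In the noisy case, the overlaps remove the size of the dictionary from the leading term of the risk.

**Corollary 3.** *Let Assumption (E) hold and put $\rho=s/n^d$. Suppose that one period of $x\in\mathcal M_N$ is observed in white Gaussian noise of variance $\varepsilon^2$, and let $\hat x$ be a point of $\mathcal M_N$ nearest to the observation. Then, for an absolute constant $c$,*
$$N^{-d}\,\mathbb E\|\hat x-x\|_2^2\le c\,\varepsilon^2\Big(\rho\ln\frac e\rho+\frac{d(m+n)}N\Big).$$

*Proof.* Put $k=\lfloor\rho N^d\rfloor$. By Theorem 1, Corollary 1 and (5), the set $\mathcal M_N$ is covered by at most $n^d\binom{N^d}{k}$ subspaces $V$ of dimension at most $k+d(m+n)N^{d-1}$. Indeed, one subspace suffices in the degenerate case. Otherwise we use (7), fixing $j$ and a set of $k$ positions which contains the support of $\Gamma_j$.

Optimality of $\hat x$ bounds $\|\hat x-x\|_2$ by twice the largest norm of a projection of the noise onto a space $V+\mathbb Rx$. For $M$ spaces of dimension at most $h$, the expected square of this maximum is $O(\varepsilon^2(h+\ln M))$, by the $\chi^2$ tail bound and a union bound (cf. [2]). ∎

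The corresponding bound for an isolated patch contains $\ln(em/s)$ in place of $\ln(en^d/s)$.

## 4 Arbitrary dictionaries

We now drop Assumption (E). The atoms may then appear only in special combinations, and the proof of Lemma 1 is unavailable. Nevertheless, a single local variation in the model forces linearity on all the others.

### 4.1 Rigid models

**Definition 5.** Let $\ell\ge n$. A signal $f$ has *extent at most $\ell$* if the set $\{t:R_tf\ne0\}$ lies in a cube of $\ell^d$ lattice points. The model is *$\ell$-rigid* if no difference of two distinct members has extent at most $\ell$.

In an $\ell$-rigid model, every cubic hole of side $\ell-n+1$ is determined by its surroundings. Such a model has few degrees of freedom when $\ell$ is large.

**Proposition 1.** *If $\mathcal M$ is $\ell$-rigid, then every linear subspace of $\mathcal M_N$ has dimension at most $sd\lceil N/\ell\rceil\lceil N/n\rceil^{d-1}$.*

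*Proof.* Consider the slabs $t_a\in[k\ell,k\ell+n)+N\mathbb Z$, for all axes $a$ and all integers $k$ with $0\le k\ell<N$. Their complement consists of boxes with sides at most $\ell-n$, and no patch meets two boxes.

Suppose that $x,x'\in\mathcal M$ agree on the slabs. Replacing $x$ by $x'$ on one box gives a member of $\mathcal M$, which equals $x$ by rigidity. Hence $x=x'$. Modulo $N$, the slabs are covered by $d\lceil N/\ell\rceil\lceil N/n\rceil^{d-1}$ patches. On each of these, a subspace of $\mathcal M_N$ has dimension at most $s$, since its restriction lies in a finite union of spaces of dimension at most $s$. ∎

For comparison, non-overlapping patches carry $s(N/n)^d$ degrees of freedom. An $\ell$-rigid model retains, asymptotically, at most a fraction $dn/\ell$ of them.

### 4.2 Non-rigid models

In the next two lemmas $F$ and $G$ denote the codes of $f$ and $g$. The proofs are given in Appendices A and B.

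**Lemma 2.** *Let $0\ne f\in\mathcal M(D,s)$ have extent at most $\ell$, and let $\sigma\ge4s(2\ell)^{d/2}$. Then $fG=gF$ for every finitely supported $g\in\mathcal M(D,s)$, whatever its extent.*

**Lemma 3.** *Let $d\ge2$, let $0\ne f\in\mathcal M(D,s)$ have extent at most $\ell$, and let $\sigma\ge9s\ell^d/\ln\ell$. Then $F=\Omega\mathbf z f$ for a matrix $\Omega$ with $D\Omega=I$.*

**Theorem 3.** *Let $D$ be any dictionary, and suppose that $\mathcal M(D,s)$ is not $\ell$-rigid.*

1. *If $\sigma\ge8s(2\ell)^{d/2}$, there are a Laurent polynomial $q\ne0$ and a vector of Laurent polynomials $P$, with $DP=q\mathbf z$, such that*
$$q\,(\Gamma-\Gamma')=P\,(x-x')$$
*whenever $x,x'\in\mathcal M$, with codes $\Gamma,\Gamma'$, differ at finitely many samples.*

2. *If $d\ge2$ and $\sigma\ge18s\ell^d/\ln\ell$, there is a matrix $\Omega$ with $D\Omega=I$ such that, for all such pairs and all $t$,*
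$$\Gamma(t)-\Gamma'(t)=\Omega R_t(x-x').$$

*Proof.* The difference $x-x'$ belongs to $\mathcal M(D,2s)$, and since $\sigma>4s$, its code is $\Gamma-\Gamma'$. By assumption some nonzero difference $f$ has extent at most $\ell$. Lemma 2, with $2s$ in place of $s$, gives item 1 with $q=f$ and $P=F$.

The condition of item 2 implies that of item 1, because $(\ell/2)^{d/2}\ge\ell/2\ge\frac49\ln\ell$. Lemma 3, again with $2s$, gives $P=\Omega\mathbf z\,q$. We may cancel $q$, since all the arrays involved are finitely supported. ∎

**Remark 2.** Both identities also hold for $x,x'\in\mathcal M_N$ which agree on the slabs $t_a\in[0,n)+N\mathbb Z$. Indeed, the replacement used in Proposition 1 writes their difference as a locally finite sum of finitely supported differences. For $d=1$, the nonlinear part $q\Gamma-Px$ of the coding map is thus a function of a single patch.

**Corollary 4.** *Fix $d\ge2$, $s$ and $\eta>0$. For all sufficiently large $n$, every dictionary with $\sigma\ge\eta n^d$ satisfies at least one of the following:*

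1. *every subspace of $\mathcal M_N$ has dimension at most $(\eta+o(1))(N/n)^d$ as $N\to\infty$;*
2. *all finitely supported signals of $\mathcal M$ belong to $\mathcal M(\Psi,s)$ for one basis $\Psi$.*

*Proof.* Put $\ell=\lceil ds/\eta\rceil n$. If the model is $\ell$-rigid, apply Proposition 1. Otherwise item 2 of Theorem 3 applies once $n$ is large. Take $x'=0$ and choose $\Psi$ as in Corollary 2. ∎

## 5 Examples

### 5.1 Piecewise constant and spline signals

For the Heaviside dictionary of [1], all feature maps but one are translates of $(1-z)x$. The corresponding filter in (7) is a translate of the unit step $1/(1-z)$.

An overcomplete example in dimension one comes from $f=(1+z)^{L-1}$ with $L\ge2$. Let $D_f$ consist of its $n+L-1$ nonzero patches. This dictionary is $1$-extendable, and $\mathcal M(D_f,s)$ contains $fu$ whenever $u$ has at most $s$ nonzeros in each window of length $n+L-1$.

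**Proposition 2.** *Both $D_f$ and $D_f\otimes D_f$ have spark $n+1$.*

*Proof.* The nontrivial combinations of the rows of $D_f$ are the coefficient vectors of the multiples $wf$ with $w\neq0$ and $\deg w<n$. If some $n\times n$ submatrix were singular, one such multiple would have at most $L-1$ terms. It also has a root of multiplicity at least $L-1$ at $-1$. This contradicts Hajós' lemma [9, Lemma 3.9], by which a nonzero root of a polynomial with $k$ terms has multiplicity at most $k-1$.

Now let $D_fUD_f^T=0$, where $U$ has at most $n$ nonzero entries. These occupy at most $n$ rows and $n$ columns, and the corresponding column submatrices of $D_f$ are injective. Hence $U=0$. Conversely, placing a shortest kernel vector of $D_f$ in one column of $U$ gives a solution with $n+1$ nonzeros. ∎

All $n+L-1$ atoms of the full-spark dictionary $D_f$ occur in the finitely supported signal $f$. So Theorem 2 is false for $d=1$.

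Likewise, all $(n+L-1)^2$ atoms of $D_f\otimes D_f$ occur in the image $f(z_1)f(z_2)$. For $d=2$ and $s=r=1$, condition (b) reads $\sigma\ge n+3$, and this example shows that it cannot be weakened to $\sigma\ge n+1$.

### 5.2 Signature-type dictionaries

The signals generated in [1] from a signature of length $m$ satisfy $(z^m-1)x=0$, which illustrates Definition 4. Adjoining the identity to a signature dictionary shows that the term $K$ in (8) is necessary.

Let $\psi$ be $L$-periodic along every axis, with $L\ge n$ and algebraically independent values on one period. Let $D_\psi$ consist of its $L^d$ patches, and put $D=[\,I\ \ D_\psi\,]$. This dictionary is $1$-extendable.

It also has full spark. Each value of $\psi$ occurs at most once in each row and column of $D_\psi$. If a value occurs $k\ge1$ times in a square submatrix, the coefficient of its $k$-th power in the determinant is, up to sign, the complementary minor. By induction every minor of $D_\psi$ is nonzero.

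Now let $d\ge2$ and $s(2+n^{d-1})\le n^d$. The model contains the unit impulse, so Theorem 2 applies, and $\Omega$ consists of the identity followed by zero rows. The $L^d$ translates of $\psi$ yield linearly independent arrays $K$. Thus $\dim\mathcal K=L^d=m-n^d$, and the bound in Theorem 2 is attained. Here the redundant atoms describe a texture which fills the whole image.

### 5.3 Convolutional dictionaries

A CSC model can be written as a patch-sparse model by taking all windows of its filters as atoms. It was observed in [1] that this dictionary is poorly suited to sparse recovery. We now ask whether any other dictionary can do better.

**Corollary 5.** *Let $g_1,\dots,g_k$ be nonzero filters supported in $\Pi$. Suppose that all of them belong to $\mathcal M(D,s)$ for some dictionary with $\sigma\ge4s(4n)^{d/2}$. Then $g_i=\phi\,u_i$ for one rational function $\phi$ and Laurent polynomials $u_i$ having at most $2^dsk$ terms in total.*

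*Proof.* Apply Lemma 2 with $f=g_1$ and $\ell=2n$. The codes $G^{(i)}$ have at most $ks(2n)^d$ nonzero entries altogether. At least $n^d$ atoms have $F_j\ne0$, because $DF=\mathbf zf$. For the least used of them, take $\phi=f/F_j$ and $u_i=G^{(i)}_j$. ∎

For typical filters the obstruction appears at a spark which does not depend on $n$.

**Proposition 3.** *Let $n>4s$. For almost every pair $f,g$ of filters supported in $\Pi$, every dictionary with $f,g\in\mathcal M(D,s)$ has $\sigma\le s(8s+1)$.*

*Proof.* Assume $f(0)\ne0$ and $\sigma>s(8s+1)$. Define a power series in one variable by
$$\sum_i\eta_iz^i=\Big(\sum_ig(ie_1)z^i\Big)\Big/\Big(\sum_if(ie_1)z^i\Big).$$
Then $R_{ke_1}g=\sum_{i=0}^k\eta_iR_{(k-i)e_1}f$. For $k<8s$ this relation involves at most $8s+1$ patches, so their codes satisfy it too. Consequently the polynomials
$$a_j=\sum_{0\le k<8s}F_j(ke_1)z^k,\qquad b_j=\sum_{0\le k<8s}G_j(ke_1)z^k$$
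satisfy $b_j\equiv a_j\sum_i\eta_iz^i \pmod{z^{8s}}$. Together they have at most $16s^2$ terms.

The patches $R_{ke_1}f$ with $0\le k<4s$ are linearly independent, so at least $4s$ of the $a_j$ contain a term of degree less than $4s$. For one of these indices, $a_j$ and $b_j$ have at most $4s$ terms in total, and $b_j/a_j$ determines $\eta_0,\dots,\eta_{4s}$.

This vector therefore lies in one of finitely many families, independent of $D$, each rationally parametrized by at most $4s$ numbers. Their union is a null set in $\mathbb R^{4s+1}$. For fixed $f$, the map $g\mapsto(\eta_0,\dots,\eta_{4s})$ is linear and onto, since $n>4s$. Fubini's theorem completes the proof. ∎

## 6 Discussion

### 6.1 Relation to other models

Under Assumption (E), a nondegenerate patch-sparse model obeys the one-filter law (7), a discrete counterpart of the sparse innovation models of [16]. For images with a zero patch it coincides with an analysis model, whose operator $\Omega\mathbf z$ is an undecimated filter bank of the kind learned in [12]. For these images, the overlaps close the gap between synthesis and analysis.

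The state-space viewpoint is classical in multidimensional systems theory [13]. Finite-dimensional systems described by decoupled first-order equations, such as $\mathcal K$, are studied in [14]. Linearity is a hypothesis in those works, whereas here it is deduced from sparsity.

### 6.2 Further extensions

All our results concern exact sparsity and maximal overlap. They do not rule out benefits of redundancy for approximately sparse patches.

The range of Theorem 3 is also limited. With full spark and $\ell=O(n)$, item 1 allows $s$ up to a constant multiple of $n^{d/2}$. Item 2 allows only a constant multiple of $\ln n$, and is therefore an asymptotic statement. We do not know whether it holds for $s$ as large as a power of $n$, as Theorem 2 does. For images with bounded sparsity and spark between $2s$ and $n$, we have no general structure theorem.

### 6.3 Learning the models

Within their range, the results indicate what a learning algorithm should parametrize. In dimension one, Definition 3 says precisely that row $p$ of $D$ equals $cT^{n-1-p}$, for a row vector $c$ and a matrix $T$ with $r$-sparse columns. This leaves at most $(r+1)m$ real parameters in place of $nm$. For images covered by Corollary 2, it is enough to learn the transform $\Omega$. Whether these parametrizations help on natural data remains to be tested.

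## Appendix A: Proof of Lemma 2

The idea is that the first failure of $fG=gF$ produces a vector in $\ker D$, and that a rarely used atom reveals this vector to be sparse.

Order $\mathbb Z^d$ lexicographically. For a finitely supported array $u$, let $v(u)$ be the least point of its support, with $v(0)=\infty$. For scalar arrays, $v(uu')=v(u)+v(u')$. Translate $f$ so that $v(f)=0$, and let $Q$ be a cube of side $\ell$ containing the support of $F$. Put $\beta=s(2\ell)^{d/2}$, so that $\beta\ge2s$ and $\sigma\ge4\beta$.

The entries of $DF=\mathbf zf$ are linearly independent. Hence at least $n^d\ge\sigma-1\ge\lceil\beta\rceil$ of the $F_j$ are nonzero. Write $v_j=v(F_j)$, and let $J$ consist of $\lceil\beta\rceil$ indices with the smallest values of $v_j$, ties being broken arbitrarily.

Suppose that $H=fG-gF$ is nonzero, and put $t_0=v(H)$. By (1) we have $DH=0$, so
$$\|H(t_0)\|_0\ge\sigma. \tag{9}$$
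For $i\in J$ define the vector-valued array $Y^{(i)}=F_iG-G_iF$. Expanding gives
$$f\,Y^{(i)}=F_iH-H_iF. \tag{10}$$

Take any $j\in\operatorname{supp}H(t_0)$ which lies neither in $J$ nor in $\operatorname{supp}F(v_i)$. Then $v_j\succ v_i$, while $v(H_j)=t_0\preceq v(H_i)$. Therefore
$$v(F_iH_j)=t_0+v_i\prec v(H_iF_j).$$
By (10), $v(Y^{(i)}_j)=t_0+v_i$, so $j$ belongs to the support of $Y^{(i)}(t_0+v_i)$. Together with (9), this shows that
$$\sigma\le\lceil\beta\rceil+s+\|Y^{(i)}(t_0+v_i)\|_0\qquad\text{for every }i\in J. \tag{11}$$

It remains to choose $i$ well. We have
$$Y^{(i)}(t_0+v_i)=\sum_{u\in Q}\Big(F_i(u)\,G(t_0+v_i-u)-G_i(t_0+v_i-u)\,F(u)\Big).$$
Since $v_i\in Q$, all arguments of $G$ lie in $Q'=t_0+Q-Q$. This cube does not depend on $i$ and has at most $(2\ell)^d$ points. Each vector $F(u)$ and $G(u')$ is $s$-sparse, and so
$$\|Y^{(i)}(t_0+v_i)\|_0\le s\big(|\operatorname{supp}F_i|+|Q'\cap\operatorname{supp}G_i|\big).$$
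Summed over all atoms $i$, the right-hand side is at most $s^2\ell^d+s^2(2\ell)^d\le\frac32\beta^2$. For some $i\in J$ it is therefore at most $\frac32\beta$. Now (11) gives
$$\sigma\le\tfrac52\beta+1+s\le\tfrac72\beta<4\beta,$$
a contradiction. ∎

## Appendix B: Proof of Lemma 3

If $f$ does not divide $F$, we obtain a vector in $\ker D$ by expanding along a branch of $\{f=0\}$. To show that this vector is sparse, we need to control the orders to which sparse polynomials can vanish along the branch.

For this we use Wronskians, following Voorhoeve and van der Poorten [17] and the versions for Puiseux series in [8, 9]. The latter works bound the order in terms of the degree of the curve. We count the possible orders instead, which requires no bound on the degree. For a nonzero Puiseux series $u$, let $\operatorname{val}u$ denote its least exponent.

**Lemma 4.** *Let $\zeta\neq0$ be a Puiseux series in $\tau$ over a field $\Bbbk$ of characteristic zero, and let $k\ge1$. There is a set $\Delta\subset\mathbb Q$ with $|\Delta|\le e^{4k}$ having the following property. If $u\ne0$ is a $\Bbbk$-linear combination of at most $k$ series $g_i=\tau^{a_i}\zeta^{b_i}$, with $a_i,b_i\in\mathbb Z$, then*
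$$\operatorname{val}u-\operatorname{val}g_i\in\Delta\qquad\text{for some }i.$$

*Proof.* Put $\theta=\tau\,d/d\tau$ and $W(u_1,\dots,u_h)=\det(\theta^{\,i-1}u_j)_{i,j\le h}$, with the empty determinant equal to $1$.

By Gaussian elimination, the nonzero members of an $h$-dimensional space of series take exactly $h$ valuations $o_1,\dots,o_h$. For a basis having these valuations, the coefficient of $\tau^{o_1+\dots+o_h}$ in $W$ is a nonzero multiple of the Vandermonde determinant of the $o_j$, and there are no lower terms. A change of basis multiplies $W$ by a nonzero constant. Thus every basis satisfies
$$\operatorname{val}W=o_1+\dots+o_h. \tag{12}$$

Let $\lambda=\theta\zeta/\zeta$, and assign weight $b$ to $\theta^{\,b-1}\lambda$. Let $\mathcal W_M$ be the $\Bbbk$-span of the products of these series of total weight at most $M$, including the empty product. Then $\theta\mathcal W_M\subset\mathcal W_{M+1}$ and $\mathcal W_M\mathcal W_{M'}\subset\mathcal W_{M+M'}$. For $g=\tau^a\zeta^b$ we have $\theta g=(a+b\lambda)g$, and by induction $\theta^ig/g\in\mathcal W_i$. Hence, with $M=k(k-1)/2$,
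$$\frac{W(g_1,\dots,g_h)}{g_1\cdots g_h}\in\mathcal W_M\qquad\text{for all }h\le k. \tag{13}$$

The space $\mathcal W_M$ does not depend on the exponents $a_i,b_i$. Its dimension is at most the number of partitions of the integers $0,\dots,M$. For every $y>0$ this number is at most
$$e^{My}\prod_{b\ge1}(1-e^{-by})^{-1}=\exp\Big(My+\sum_{i\ge1}\frac1{i(e^{iy}-1)}\Big)\le\exp\Big(My+\frac{\pi^2}{6y}\Big).$$
Taking $y=2/k$ gives $\dim\mathcal W_M\le e^{2k}$. Let $\Delta_0$ be the set of valuations of the nonzero members of $\mathcal W_M$, and put $\Delta=\Delta_0-\Delta_0$. Then $|\Delta|\le e^{4k}$.

Given $u$, discard some of the $g_i$ so that the remaining ones are linearly independent and have the same span. Let $h$ be the least index such that $\operatorname{span}(g_1,\dots,g_h)$ contains a series of valuation $\operatorname{val}u$. This is the one valuation gained in passing from $h-1$ to $h$. By (12),
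$$\operatorname{val}u=\operatorname{val}W(g_1,\dots,g_h)-\operatorname{val}W(g_1,\dots,g_{h-1}).$$
By (13), the right-hand side belongs to $\operatorname{val}g_h+\Delta$. ∎

We now prove Lemma 3. Let $Q$ be a cube of side $\ell$ containing the support of $F$. Divisibility refers to complex Laurent polynomials.

**Step 1: a kernel vector.** Suppose that $f$ does not divide every $F_j$. Then some irreducible $h$ has a larger multiplicity in $f$ than $\mu$, its least multiplicity among the nonzero $F_j$. Normalize $h$ to be a polynomial divisible by no variable, and relabel the axes so that it involves $z_d$. Put
$$\tilde F=(z_d\,\partial_d)^\mu F,\qquad \partial_d=\partial/\partial z_d .$$
Then $\operatorname{supp}\tilde F_j\subset\operatorname{supp}F_j$. Since $\partial_dh$ is nonzero and has smaller degree in $z_d$, it is not divisible by $h$. Modulo $h$ we therefore have
$$\tilde F\equiv\mu!\,(z_d\partial_dh)^\mu\,F/h^\mu\not\equiv0,\qquad D\tilde F=(z_d\partial_d)^\mu(\mathbf zf)\equiv0 .$$

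Let $\Bbbk$ be an algebraic closure of $\mathbb C(z_2,\dots,z_{d-1})$, which is $\mathbb C$ when $d=2$. By the Newton–Puiseux theorem, the Puiseux series in $z_1$ over $\Bbbk$ form an algebraically closed field. So $h$, as a polynomial in $z_d$, has a root $\zeta$ in this field, and $\zeta\ne0$ by the normalization. This is where $d\ge2$ is used. By Gauss' lemma, a Laurent polynomial vanishes at $z_d=\zeta$ exactly when $h$ divides it.

Let $u_j$ be the result of substituting $z_d=\zeta$ in $\tilde F_j$. Then $u\ne0$ and $Du=0$. Let $\nu$ be the least valuation of a nonzero $u_j$. The coefficient of $z_1^\nu$ in $u$ is a nonzero vector of $\Bbbk^m$ annihilated by $D$. The spark is unchanged by field extension, so the set
$$S=\{j:\ u_j\neq0,\ \operatorname{val}u_j=\nu\}$$
has at least $\sigma$ elements.

**Step 2: counting.** Put $k=\lfloor\frac18\ln\ell\rfloor$. The $F_j$ have at most $s\ell^d$ terms altogether. So at most $s\ell^d/(k+1)$ of them have more than $k$ terms.

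Consider an index $j\in S$ for which $F_j$ has at most $k$ terms; there is none if $k=0$. The series $u_j$ is a $\Bbbk$-linear combination of the series $z_1^{t_1}\zeta^{t_d}$ with $t\in\operatorname{supp}F_j$. By Lemma 4, some $t\in\operatorname{supp}F_j$ satisfies
$$t_1+t_d\operatorname{val}\zeta\in\nu-\Delta .$$
Once $t_2,\dots,t_d$ and the element of $\Delta$ are fixed, $t_1$ is determined. Hence at most $e^{4k}\ell^{d-1}\le\ell^{d-1/2}$ points of $Q$ satisfy this condition. Each of them belongs to at most $s$ of the supports. Since $\ln\ell\le\sqrt\ell$, we conclude that
$$\sigma\le|S|\le s\ell^d\Big(\frac1{k+1}+\frac1{\sqrt\ell}\Big)<\frac{9s\ell^d}{\ln\ell}.$$
This contradicts the hypothesis. Therefore $F=f\Phi$ for a vector $\Phi$ of Laurent polynomials, necessarily real, and $D\Phi=\mathbf z$.

**Step 3: the support of $\Phi$.** Let $t$ be a vertex of the convex hull of $\operatorname{supp}\Phi$. Choose a linear functional which attains its minimum over $\operatorname{supp}\Phi$ only at $t$, and its minimum over $\operatorname{supp}f$ at a single point $t'$. Then $F(t+t')=f(t')\Phi(t)$, so the nonzero vector $\Phi(t)$ is $s$-sparse. As $\sigma>s$, we get $D\Phi(t)\ne0$, and $D\Phi=\mathbf z$ forces $t\in\Pi$.

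All vertices lie in the cube $\Pi$, and hence so does the whole support. Thus $\Phi=\Omega\mathbf z$ with $D\Omega=I$. ∎
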